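# How Much Robustification Is Too Much? Noise Margins of High-Gain Robust Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Robust Control Barrier Function (R-CBF) protects against estimation errors of unknown size $\delta$ by adding a term $\rho(\|L_gh\|)$ to the barrier inequality. We determine what happens when this term is too large. We consider smooth systems with unconstrained inputs and a compact safe set, convex $\rho$ with slope bounded below, and small $\delta$. When $L_gh$ has zeros on the boundary of the safe set, all nondegenerate, we give a formula for the largest tolerable error that is asymptotically exact at high gain. In the same limit, the tolerances of any static controller to actuation and estimation errors have a bounded product, and we find the sharp constant. Suppose also that $g$ is analytic and that $h$ is strongly concave along the input directions at those zeros. Then the size of the violation is governed by the length $r$ of the shortest Lie bracket of input fields that crosses the boundary there. At gain $\gamma$, the violation of the standard filter is $O(\delta^2)$ while $\gamma\delta^{r-1}$ is small, and at every gain if no such bracket exists. Once $\gamma\delta^{r-1}$ is large, every R-CBF controller can be driven a fixed distance out of the safe set.

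## 1 Introduction

Safety filters based on Control Barrier Functions (CBFs) [2] are designed for the true state but run on an estimate of it. Two approaches to this mismatch are relevant here.

The first assumes that a set containing the estimation error is known. The CBF inequality is then enforced over all consistent states, through Lipschitz bounds [5] or duality [6]. The resulting constraint can be infeasible where $L_gh$ changes sign. For single-input systems, [7] restores feasibility by shrinking the safe set, and notes that its constraints may still conflict when $L_g^2h<0$.

The second approach needs no error bound. Building on [3, 4], Nanayakkara, Ames and Tabuada [1] strengthen the CBF inequality by a robustness function $\rho(\|L_gh\|)$, and treat estimation errors as actuation errors. A larger $\rho$ tolerates larger actuation errors, but it also makes the controller more sensitive to the estimate. It is observed in [1] that the certified error thresholds eventually shrink as $\rho$ grows. The work [8] tunes $\rho$ online to optimize this certificate, and [6] remarks that the threshold for invariance is difficult to compute.

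These certificates are only sufficient conditions. They leave open whether an oversized $\rho$ really makes the system unsafe, and by how much. We answer both questions for smooth systems with unconstrained inputs, a compact safe set, convex $\rho$ with slope bounded below, and small worst-case errors. Both answers depend on the set $Z$ of boundary points where $L_gh=0$.

1. If $Z$ is nonempty and nondegenerate, an explicit number $\Delta_1(\rho)$ is the noise margin, up to a factor that tends to one at high gain. The usual quadratic program attains it, and no controller satisfying the same inequality does better (Theorem 1). This also gives an asymptotically sharp trade-off between actuation and estimation errors for all static controllers (Corollary 1).
2. If moreover $g$ is analytic and $h$ is strongly concave along the inputs on $Z$, there is a second threshold $\Delta_2(\rho)$, set by the Lie brackets of the input fields. Up to constant factors in the thresholds, the optimal violation is of order $\delta^2$ between them, and is bounded away from zero above $\Delta_2$ (Theorem 2). For involutive inputs, $\Delta_2=\infty$.

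Several ingredients are known. The set $Z$ governs the regularity of CBF filters [9] and causes chattering in their implementation [10]. Measurement errors can convexify a feedback law [11, 12] and destroy global stability [15]. Oscillating inputs generate motion along Lie brackets [13, 14]. To our knowledge, the two thresholds and the matching bounds on either side of them are new.

Section 2 fixes the setting. Section 3 contains the two theorems, an extension and examples. Section 4 compares the results with existing guarantees.

## 2 Preliminaries and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and the induced operator norm, $B_\delta(x)$ for a closed ball, and $s_+=\max\{s,0\}$. The differential of a scalar function is $dh$, and the Jacobian of a map is $Db$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y=\operatorname{ad}_XY$. If $g$ has columns $g_1,\dots,g_m$, a *bracket of length* $j$ is a field $[g_{i_1},[g_{i_2},\dots,[g_{i_{j-1}},g_{i_j}]\dots]]$. The brackets of length one are the $g_i$.

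### 2.2 Background

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with safe set $S=\{h\ge0\}$ and inflated sets $S_\xi=\{h\ge-\xi\}$. Put
$$a=L_fh,\qquad b=(L_gh)^\top,\qquad M=\{b=0\},\qquad Z=M\cap\{h=0\},$$
so that $\dot h(x,u)=a(x)+b(x)^\top u$. Fix an extended class $\mathcal K_\infty$ function $\alpha$ and a desired controller $k_d$. The following holds throughout.

**Assumption 1.** The maps $f,g,h$ are $C^\infty$, and $\alpha,k_d$ are locally Lipschitz. The set $S_\beta$ is compact for some $\beta>0$. The function $h$ is a CBF, that is, $a+\alpha(h)>0$ on $M$.

In particular, $a>0$ on the compact set $Z$, and $\partial S=\{h=0\}$ is a smooth hypersurface.

A *$\delta$-solution* for a controller $k$ is a solution of (1) with $u=k(\hat x(t))$, where $\hat x$ is measurable and $\|\hat x(t)-x(t)\|\le\delta$. The *worst-case violation* is
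$$V(k,\delta)=\sup\{-h(x(t)):\ t\ge0,\ x(\cdot)\text{ a $\delta$-solution},\ x(0)\in S\}.$$
Thus $S$ is forward invariant exactly when $V(k,\delta)=0$.

We use a standard invariance test for continuous $k$. Suppose a closed set is locally described by finitely many smooth inequalities. Suppose also that each active inequality has a positive time derivative for every admissible error. The errors range over a compact set, so the derivative is also positive at nearby states, and the set is forward invariant.

### 2.3 Robust Control Barrier Functions

Following [1], a *robustness function* is a continuous $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\rho(0)=0$, positive slope $\varepsilon(\rho)=\inf_{s>0}\rho(s)/s$, and finite conjugate $\zeta(d)=\sup_{s\geq 0}(sd-\rho(s))$. The standard example is $\gamma_1s+\gamma_2s^2$.

Let $\mathcal C_\rho$ be the set of all maps $k:\mathbb R^n\to\mathbb R^m$, continuous or not, that satisfy the R-CBF inequality
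$$a+b^\top k+\alpha(h)\ge\rho(\|b\|)\quad\text{on }\mathbb R^n.\tag{2}$$
The quadratic program of [1] selects the element closest to $k_d$:
$$k_\rho=k_d+\big(\rho(\|b\|)-\psi\big)_+\frac{b}{\|b\|^2},\qquad \psi=a+b^\top k_d+\alpha(h).\tag{3}$$
The correction vanishes near $M$, so $k_\rho$ is continuous.

Fix any $\varepsilon_0>0$, and let $\mathcal R$ be the set of convex robustness functions with $\varepsilon(\rho)\ge\varepsilon_0$. Each $\rho\in\mathcal R$ is strictly increasing, and
$$\rho(\theta s)\le\theta\rho(s)\ \text{ for }0\le\theta\le1,\qquad \rho(\theta s)\ge\theta\rho(s)\ \text{ for }\theta\ge1.\tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on $f,g,h,\alpha,k_d,\varepsilon_0$. **They never depend on $\rho$, $k$ or $\delta$.**

## 3 Main Results

**Problem.** For which pairs $(\rho,\delta)$ does some $k\in\mathcal C_\rho$ keep $S$ invariant? When none does, how small can $V(k,\delta)$ be made?

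We first show that the error is harmless outside a tube of width $O(\delta)$ around $M$, however large $\rho$ is. Let $\Lambda>0$ be a Lipschitz constant of $b$ on $K=S_\beta+B_1(0)$.

**Lemma 1.** Let $\delta>0$ be small, $\rho\in\mathcal R$, $x\in S_\beta$ and $y\in B_\delta(x)$. Put $q=\|b(y)\|$ and $e=\|b(x)-b(y)\|$. Then
$$\dot h(x,k_\rho(y))+\alpha(h(x))\ge\psi(y)+\Big(1-\frac eq\Big)\big(\rho(q)-\psi(y)\big)_+-C\delta,\tag{5}$$
where the middle term is zero if $q=0$. If $q\ge5\Lambda\delta$ and $\|d\|\le\varepsilon(\rho)/2$, then
$$\dot h(x,k_\rho(y)+d)+\alpha(h(x))>0.\tag{6}$$

**Proof.** Inequality (5) follows from (3), the Lipschitz continuity of $\psi$ and $k_d$ on $K$, and $b(x)^\top b(y)\ge q^2-eq$.

For (6), put $\nu=e/q\le1/5$ and $P=\max\{\psi(y),\rho(q)\}$. The right side of (5) equals $\nu\psi(y)+(1-\nu)P-C\delta$. Also $|b(x)^\top d|\le(1+\nu)q\,\varepsilon(\rho)/2\le3P/5$. So the left side of (6) is at least
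$$P/5+\nu\psi(y)-C\delta.$$
By Assumption 1 and compactness, there is $\mu>0$ such that
$$\max\{\psi,\|b\|\}\ge\mu\quad\text{on }K.\tag{7}$$
Hence $P\ge\mu\min\{1,\varepsilon_0\}$. If $\psi(y)<0$, then $q\ge\mu$ and $\nu\le\Lambda\delta/\mu$. In all cases $\nu\psi(y)\ge-C\delta$, and (6) follows. ∎

### 3.1 The Noise Margin

**Assumption 2.** The set $Z$ is nonempty, and the map $(h,b):\mathbb R^n\to\mathbb R^{m+1}$ has rank $m+1$ at every point of $Z$.

Underactuation often forces $Z\neq\emptyset$. If some coordinate $x_i$ is not directly actuated, as with a position in a mechanical system, then any maximizer of $x_i$ over $S$ lies in $Z$ (compare [10]).

By the implicit function theorem and compactness of $Z$, for every $x$ near $Z$ and every small $\varpi\in\mathbb R^{m+1}$ there is $x'$ with
$$(h,b)(x')=(h,b)(x)+\varpi,\qquad\|x'-x\|\le C\|\varpi\|.\tag{8}$$

**Definition 1.** Let $\ell(z)=\|Db(z)\|$. The *first threshold* $\Delta_1(\rho)$ is the unique $\Delta>0$ such that
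$$\max_{z\in Z}\ \max_{0\le\tau\le1}\ \frac{(1-\tau)\,\rho\big(\tau\,\ell(z)\Delta\big)}{a(z)}=1.\tag{9}$$

The left side increases continuously and strictly from $0$ to $\infty$, so $\Delta_1$ is well defined.

**Theorem 1.** Let Assumptions 1 and 2 hold. For each $\eta\in(0,1)$ there is $\delta_0>0$ such that, for all $\rho\in\mathcal R$ and $0<\delta\le\delta_0$:

1. if $\delta\le(1-\eta)\Delta_1(\rho)$, then $V(k_\rho,\delta)=0$;
2. if $\delta\ge(1+\eta)\Delta_1(\rho)$, then $V(k,\delta)>0$ for every $k\in\mathcal C_\rho$.

**Proof.** *Part 1.* It suffices to show that $\dot h(x,k_\rho(y))>0$ for all $x\in\partial S$ and $y\in B_\delta(x)$. If no $\delta_0$ achieves this, there are sequences $\rho_j\in\mathcal R$, $\delta_j\to0$, $x_j\in\partial S$ and $y_j\in B_{\delta_j}(x_j)$ with
$$\delta_j\le(1-\eta)\Delta_1(\rho_j),\qquad \dot h(x_j,k_{\rho_j}(y_j))\le0.$$
Define $q_j,e_j$ as in Lemma 1. By (6), $q_j<5\Lambda\delta_j$ for large $j$. Along a subsequence, therefore, $x_j\to z\in Z$ and $\psi(y_j)\to a(z)>0$.

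The middle term of (5) must then be negative for large $j$. So $\tau_j=q_j/e_j\in(0,1)$ and $\rho_j(q_j)>\psi(y_j)$. Multiplying (5) by $\tau_j$ gives
$$(1-\tau_j)\rho_j(\tau_je_j)\ge\psi(y_j)-C\delta_j\longrightarrow a(z).$$
On the other hand, for large $j$,
$$e_j\le(\ell(z)+o(1))\delta_j\le(1-\eta/2)\,\ell(z)\Delta_1(\rho_j).$$
By (4) and (9), $(1-\tau_j)\rho_j(\tau_je_j)\le(1-\eta/2)a(z)$, a contradiction.

*Part 2.* We place the state and its estimate on opposite sides of $M$. Put $\delta'=\delta/(1+\eta)\ge\Delta_1(\rho)$. By (9), there are $z\in Z$ and $\tau\in(0,1)$ with $(1-\tau)\rho(\tau\ell\delta')\ge a(z)$, where $\ell=\ell(z)$. With $e=(1+\eta/2)\ell\delta'$, (4) gives
$$(1-\tau)\rho(\tau e)\ge(1+\eta/2)a(z).\tag{10}$$

Choose unit vectors $\chi,w$ with $Db(z)\chi=\ell w$. By (8), there is $x_0\in\partial S$ with $\|x_0-z\|\le C\delta$ and $b(x_0)=-(1-\tau)ew$. The point $y'=x_0+(e/\ell)\chi$ satisfies $b(y')=\tau ew+O(\delta^2)$. A second use of (8) gives $y=y'+O(\delta^2)$ with $b(y)=\tau ew$. For small $\delta$,
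$$\|y-x_0\|\le\frac{1+\eta/2}{1+\eta}\,\delta+C\delta^2\le(1-\eta/5)\delta.\tag{11}$$

Let $u=k(y)$. Inequality (2) at $y$ gives $\tau e\,w^\top u\ge\rho(\tau e)-a(z)-C\delta$. Together with (10), this yields, for small $\delta$,
$$\tau\,\dot h(x_0,u)=\tau a(x_0)-(1-\tau)\tau e\,w^\top u\le a(z)-(1-\tau)\rho(\tau e)+C\delta<0.\tag{12}$$
By (11), the constant estimate $\hat x=y$ is admissible for a positive time. The resulting solution from $x_0$ leaves $S$. ∎

**Remark 1.** Let $\kappa=\min_Za/\ell$. Since $\max_\tau\tau(1-\tau)=1/4$, (9) gives
$$\Delta_1(\rho)\le\frac{4\kappa}{\varepsilon(\rho)}.$$
For $\rho(s)=\gamma_1s+\gamma_2s^2$, the left side of (9) is $\gamma_1\Delta/(4\kappa)+O(\gamma_2\Delta^2)$. Hence $\gamma_1\Delta_1\to4\kappa$ as $\gamma_2/\gamma_1^2\to0$. The shrinking of the invariance threshold noticed in [1] is therefore a property of the closed loop itself.

### 3.2 The Size of the Violation

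Let $A=Db\,g$, the $m\times m$ matrix with entries $L_{g_j}L_{g_i}h$.

**Assumption 3.** The map $g$ is real analytic, $Z$ is nonempty, and $v^\top A(z)v<0$ for all $z\in Z$ and $v\ne0$.

For constant $g$ we have $A=g^\top\nabla^2h\,g$. The inequality then holds whenever $g$ has full column rank and $h$ is strongly concave. Assumption 3 implies Assumption 2: on $Z$, the product $D(h,b)\,[f\ \ g]$ is block triangular with invertible diagonal blocks $a$ and $A$.

**Definition 2.** The *type* $r\in\{2,3,\dots,\infty\}$ is the smallest length of a bracket $Y$ such that $L_Yh(z)\ne0$ for some $z\in Z$, with $r=\infty$ if there is none. The *second threshold* $\Delta_2(\rho)$ is the unique $\Delta>0$ with
$$\Delta^{r-2}\rho(\Delta)=1$$
if $r<\infty$, and $\Delta_2(\rho)=\infty$ otherwise.

The name is borrowed from Kohn's analogous notion for boundary points [17]. If the columns of $g$ span an involutive distribution near $Z$, then $r=\infty$. This covers single-input systems, constant $g$, and mechanical systems with force inputs.

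**Theorem 2.** Let Assumptions 1 and 3 hold. There are positive constants $\delta_0,\xi_0,c_1,C_1,c_2,C_2$ such that, for all $\rho\in\mathcal R$ and $0<\delta\le\delta_0$:

1. if $\delta\ge2\Delta_1(\rho)$, then $V(k,\delta)\ge c_1\delta^2$ for every $k\in\mathcal C_\rho$;
2. if $\delta\le c_2\Delta_2(\rho)$, then $V(k_\rho,\delta)\le C_1\delta^2$;
3. if $\delta\ge C_2\Delta_2(\rho)$, then $V(k,\delta)\ge\xi_0$ for every $k\in\mathcal C_\rho$.

In case 2, $k_\rho$ renders forward invariant a compact set $\Omega_\delta$, independent of $\rho$, with $S\subseteq\Omega_\delta\subseteq S_{C_1\delta^2}$. It does so even under simultaneous actuation errors $\|d(t)\|\le\varepsilon(\rho)/2$.

For $\rho(s)=\gamma(s+s^2)$ with $\gamma\ge\varepsilon_0$ and small $\delta$, the two theorems give three regimes.

| Gain | $\inf_{k\in\mathcal C_\rho}V(k,\delta)$ |
|---|---|
| $\gamma\le(1-\eta)\,4\kappa/\delta$ | zero |
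| $C/\delta\le\gamma\le c/\delta^{r-1}$ | of order $\delta^2$ |
| $\gamma\ge C/\delta^{r-1}$ | at least $\xi_0$ |

For $r=\infty$, the middle regime has no upper end. For $r=2$, loss of invariance and a violation of fixed size occur at the same order of gain.

The proof uses two lemmas. The first constructs a second barrier near $Z$ on which the input has almost no effect. Let $\Phi(p,v)$ be the state at time one of $\dot x=g(x)v$, $x(0)=p$, for constant $v\in\mathbb R^m$.

**Lemma 2.** Under Assumptions 1 and 3, there are a bounded open neighborhood $N$ of $Z$ and maps $\pi,v$, smooth near $\overline N$, with $\pi(x)\in M$ and $x=\Phi(\pi(x),v(x))$. The function $H=h\circ\pi$ satisfies the following on $\overline N$:

- (a) $c\|v\|\le\|b\|\le C\|v\|$ and $c\|v\|^2\le H-h\le C\|v\|^2$.
- (b) $dH=dh$ at points of $M$, and $L_fH\ge c$.
- (c) Where $H=0$, we have $\|L_gH\|\le C\|v\|^{r-1}$ if $r<\infty$, and $L_gH=0$ if $r=\infty$.

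**Proof.** Since $A$ is invertible near $Z$, the set $M$ is a submanifold there, and $T_pM=\ker Db(p)$ is complementary to the range of $g(p)$. On the compact set $Z\times\{0\}$, the map $\Phi$ is thus injective and has an invertible differential as a map on $M\times\mathbb R^m$. It is therefore a diffeomorphism on a neighborhood of that set. Let $(\pi,v)$ be its inverse.

For $p\in M$, Taylor expansion gives
$$b(\Phi(p,v))=A(p)v+O(\|v\|^2),\qquad h(\Phi(p,v))=h(p)+\tfrac12v^\top A(p)v+O(\|v\|^3).$$
This proves (a) for small $N$. By (a), $dH=dh$ on $M$. So $L_fH=a>0$ on $Z$, and (b) follows after shrinking $N$.

For (c), let $H(x)=0$, so that $x=\Phi(z,v)$ with $z\in Z$. Let $\phi_t$ be the flow of $X=\sum_i v_ig_i$, with $v$ held fixed, and put
$$G(t)=D\phi_t(z)^{-1}g(\phi_t(z)),\qquad\overline G=\int_0^1G(t)\,dt.$$
The columns of the derivative $G^{(j)}(t)$ are $D\phi_t(z)^{-1}(\operatorname{ad}_X^jg_i)(\phi_t(z))$. Each $\operatorname{ad}_X^jg_i$ is a combination of brackets of length $j+1$, with coefficients homogeneous of degree $j$ in $v$.

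Suppose $r<\infty$. Then $dh(z)G^{(j)}(0)=0$ for $j\le r-2$, and $\|G^{(r-1)}(t)\|\le C\|v\|^{r-1}$. Hence
$$\|dh(z)G(t)\|\le C\|v\|^{r-1},\qquad0\le t\le1.\tag{13}$$

Let $\omega=dH(x)D\phi_1(z)$. Variation of constants gives $\partial_v\Phi(z,v)=D\phi_1(z)\overline G$. Differentiating the identity $H(\Phi(p,v))=h(p)$ in $p$ and in $v$ then gives
$$\omega=dh(z)\ \text{ on }T_zM,\qquad\omega\,\overline G=0.$$
So $\omega-dh(z)$ vanishes on $T_zM$, and by (13) it is $O(\|v\|^{r-1})$ on the columns of $\overline G$. Since $\overline G=g(z)+O(\|v\|)$, these columns complete an orthonormal basis of $T_zM$ to a uniformly well-conditioned basis of $\mathbb R^n$ when $N$ is small. Thus $\|\omega-dh(z)\|\le C\|v\|^{r-1}$. By (13) again,
$$L_gH(x)=\omega\,G(1)=O(\|v\|^{r-1}).$$

If $r=\infty$, the analytic function $t\mapsto dh(z)G(t)$ has a zero Taylor series and so vanishes. The same argument gives $\omega=dh(z)$ and $L_gH(x)=0$. ∎

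The second lemma lets the estimation error act as a control input. Given $k$, $\delta$ and $R>0$, call $p$ an *$R$-point* if for every unit vector $w$ there is $y\in B_{\delta/2}(p)$ with $w^\top k(y)>R$.

**Lemma 3.** Let $x(\cdot)$ solve (1) on $[0,T]$ for a piecewise constant input with $\|u(t)\|\le R$. Suppose each $x(t)$ is within $\delta/4$ of an $R$-point. Then $x(\cdot)$ is a uniform limit of $\delta$-solutions with the same initial state and the same value of $\int_0^Tu\,dt$.

**Proof.** Split $[0,T]$ into finitely many intervals, on each of which $u$ is constant and $x$ stays within $\delta/3$ of one $R$-point $p$. On such an interval, $u$ lies in the convex hull of $k(B_{\delta/2}(p))$. Otherwise, separation would give a unit $w$ with $w^\top k(y)\le w^\top u\le R$ on the whole ball.

Write $u=\sum_i\lambda_ik(y_i)$ as a finite convex combination. Let $\hat x$ cycle through the $y_i$ with duty ratios $\lambda_i$, for a whole number of periods. As the period tends to zero, the inputs stay bounded and converge weakly to $u$. Since (1) is affine in the input, the trajectories converge uniformly. They eventually lie in $B_{\delta/2}(p)$ on each interval, and then $\|\hat x-x\|\le\delta$. ∎

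**Proof of Theorem 2.** *Part 1.* Take $x_0$, $y$ and $u=k(y)$ from the proof of Theorem 1, with $\eta=1/2$. We have $a(x_0)\ge c$ and $\|b(x_0)\|\le C\delta$, so (12) forces $\|u\|\ge c/\delta$.

Under this constant input the speed is at most $C\|u\|$. By (11), the estimate $\hat x=y$ remains admissible up to a time $T=c\delta/\|u\|$. On $[0,T]$ the state is within $C\delta$ of $Z$, so
$$\ddot h=u^\top A(x)u+O(1+\|u\|)\le-c\|u\|^2.$$
Initially $h=0$ and $\dot h<0$. Therefore $h(x(T))\le-c\|u\|^2T^2\le-c_1\delta^2$.

*Part 2.* Let $\xi=C_1\delta^2$, with $C_1$ chosen below, and define the compact set
$$\Omega_\delta=S_\xi\setminus\{x\in N:H(x)<0\}.$$
It contains $S$ because $H\ge h$.

By Lemma 2(a), a point of $\overline N$ with $H\le0\le h$ belongs to $Z$, and hence is not on $\partial N$. By compactness, $H>0$ on $\partial N\cap S_\xi$ for small $\xi$. So near a point of $N$, the set $\Omega_\delta$ is described by $h\ge-\xi$ and $H\ge0$. Near any of its other points, it is described by $h\ge-\xi$ alone.

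We apply the invariance test at $x\in\Omega_\delta$, with $y\in B_\delta(x)$ and $\|d\|\le\varepsilon(\rho)/2$.

Suppose $h(x)=-\xi$. If $x\in N$, then $H-h\ge C_1\delta^2$, and Lemma 2(a) gives $\|b(x)\|\ge c\sqrt{C_1}\,\delta$. Fix $C_1$ so that this is at least $6\Lambda\delta$. If $x\notin N$, the same bound holds for small $\delta$, because $\|b\|\ge c$ on $\{-\xi\le h\le0\}\setminus N$ for all small $\xi$. In both cases $\|b(y)\|\ge5\Lambda\delta$, and (6) gives $\dot h>0$.

Suppose $x\in N$ and $H(x)=0$. Then $H-h\le\xi$, so $\|v(x)\|\le C\delta$ and $\|b(y)\|\le C_3\delta$ for some $C_3\ge1$. By (7), $\psi(y)>0$. Since $\rho(s)/s$ is nondecreasing and at least $\varepsilon(\rho)$, (3) gives
$$\|k_\rho(y)+d\|\le C+\frac{2\rho(C_3\delta)}{C_3\delta}.$$
If $r=\infty$, Lemma 2 gives $\dot H\ge c$ for every input. If $r<\infty$, it gives
$$\dot H\ge c-C\delta^{r-1}-C\delta^{r-2}\rho(C_3\delta).$$
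For $c_2\le1/C_3$, (4) implies
$$\delta^{r-2}\rho(C_3\delta)\le\Delta_2^{r-2}\rho(C_3c_2\Delta_2)\le C_3c_2.$$
Hence $\dot H>0$ when $c_2$ and $\delta_0$ are small, and $\Omega_\delta$ is forward invariant.

*Part 3.* Here $r<\infty$. Choose $z_0\in Z$ and a bracket $Y$ of length $r$ with $L_Yh(z_0)<0$. The sign can be arranged by swapping the two innermost fields. Choose $\sigma_0,\mu_0>0$ so that $B_{2\sigma_0}(z_0)\subset N$, and so that (8) and $L_Yh\le-2\mu_0$ hold on this ball. Put
$$R=\tfrac12C_2\delta^{1-r}.$$

*Step 1: every $p\in M\cap B_{\sigma_0}(z_0)$ is an $R$-point.* By (8), there is $c_0\in(0,1]$ such that, for every unit $w$, some $y\in B_{\delta/2}(p)$ has $b(y)=c_0\delta w$. If $c_0C_2\ge1$, then (4) gives
$$\delta^{r-2}\rho(c_0\delta)\ge\Delta_2^{r-2}\rho(c_0C_2\Delta_2)\ge c_0C_2.$$
By (2), for $\delta\le1$ and large $C_2$,
$$w^\top k(y)\ge\frac{\rho(c_0\delta)-C}{c_0\delta}\ge C_2\delta^{1-r}-\frac{C}{c_0\delta}>R.\tag{14}$$

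*Step 2: one cycle lowers $H$.* We use the commutator formula [16, Theorem 1]. It provides signed coordinate vectors $w_1,\dots,w_J\in\mathbb R^m$ with the following property. Following the fields $gw_1,\dots,gw_J$ in turn, each for time $s$, takes $p$ to
$$p+s^rY(p)+O(s^{r+1}),$$
uniformly for $p$ in a compact set.

Let $s=c_3\delta$. Start from $x\in N$ with $p=\pi(x)\in B_{\sigma_0}(z_0)$ and $\|v(x)\|\le s$, and put $w_0=-v(x)/s$. Apply the inputs $Rw_0,Rw_1,\dots,Rw_J$, each for time $s/R$.

In the rescaled time $Rt$, each leg has duration $s$ and velocity $gw_j+f/R$. Since $R\ge1$, the trajectory stays within $Cs$ of $p$. Fix $c_3$ so that $Cs\le\delta/4$. This choice does not depend on $C_2$.

Without the term $f/R$, the first leg would end exactly at $p$. By Gronwall's inequality, the true endpoint of the cycle is
$$p+s^rY(p)+O(s^{r+1}+s/R),\qquad\text{where }\ s/R=2c_3^{1-r}s^r/C_2.$$
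Fix a small $\vartheta\in(0,1)$. For $C_2$ large and $\delta_0$ small, Lemma 3 gives a $\delta$-solution from $x$ to a point $x^+$ with
$$\|x^+-p-s^rY(p)\|\le\vartheta s^r.$$
We have $\pi(p)=p$, $v(p)=0$, $H(p)=H(x)$ and $dH(p)=dh(p)$. For $\vartheta$ and $\delta_0$ small, Taylor expansion at $p$ therefore gives
$$\|v(x^+)\|\le C_4s^r\le s,\qquad\|\pi(x^+)-\pi(x)\|\le C_4s^r,\qquad H(x^+)\le H(x)-\mu_0s^r.$$

*Step 3: iteration.* Starting from $z_0\in S$, the first two bounds allow us to perform $\lfloor\sigma_0/(C_4s^r)\rfloor\ge\sigma_0/(2C_4s^r)$ cycles. At the end,
$$h\le H\le-\frac{\mu_0\sigma_0}{2C_4}=:-\xi_0.$$
∎

**Remark 2.** For continuous $k$, the loss of invariance in Theorem 1 is already caused by the constant bias $\hat x=x+y-x_0$. The escape in Theorem 2 uses a rapidly switching error. Such errors are admissible in the model of [1], which bounds only their amplitude.

### 3.3 Extension to Arbitrary Static Controllers

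The conflict in Remark 1 is not specific to (2). Let $\delta^*(\varepsilon)$ be the supremum of those $\delta$ for which a single locally Lipschitz $k$ keeps $S$ invariant in each of two separate situations:

- (i) $u=k(x)+d$ with $\|d(t)\|\le\varepsilon$;
- (ii) $u=k(\hat x)$ with $\|\hat x(t)-x(t)\|\le\delta$.

Let $\ell_T(z)$ be the norm of the restriction of $Db(z)$ to $\ker dh(z)$. It is positive under Assumption 2.

**Corollary 1.** Under Assumptions 1 and 2,
$$\lim_{\varepsilon\to\infty}\varepsilon\,\delta^*(\varepsilon)=4\kappa_T,\qquad\kappa_T=\min_{z\in Z}\frac{L_fh(z)}{\ell_T(z)}.$$

**Proof.** Invariance in (i) implies $a+b^\top k\ge\varepsilon\|b\|$ on $\partial S$. Repeat part 2 of the proof of Theorem 1 with $\rho(s)=\varepsilon s$, with $\ell_T$ in place of $\ell$, and with $\chi\in\ker dh(z)$. That proof does not use finiteness of $\zeta$, and it uses (2) only at $y$. Now $h(y')=O(\delta^2)$, so (8) lets us take $y\in\partial S$. The solution of (9) is $4\kappa_T/\varepsilon$. Hence $\delta^*(\varepsilon)\le(1+\eta)4\kappa_T/\varepsilon$ for large $\varepsilon$.

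Conversely, let $\rho(s)=\varepsilon(s+s^2)$ and $k=k_\rho\circ\Pi$. Here $\Pi$ is a smooth map that agrees near $\partial S$ with the nearest-point projection onto $\partial S$. On $\partial S$ we have $k=k_\rho$. In situation (i), this gives $\dot h\ge\varepsilon\|b\|^2>0$ on $\partial S\setminus Z$ and $\dot h=a>0$ on $Z$. So $S$ is invariant.

For (ii), let $x\in\partial S$ and $y\in B_\delta(x)$. Up to $O(\delta^2)$, the vector $\Pi(y)-x$ is the orthogonal projection of $y-x$ onto $\ker dh(x)$. Thus $\|\Pi(y)-x\|\le2\delta$, and
$$\|b(\Pi(y))-b(x)\|\le(\ell_T(z)+o(1))\delta\quad\text{as }x\to z\in Z,\ \delta\to0.$$
Part 1 of the proof of Theorem 1 now applies to the estimate $\Pi(y)$, with Lemma 1 used at radius $2\delta$ and $\ell_T$ in place of $\ell$. As in Remark 1, the resulting threshold is $(4\kappa_T+o(1))/\varepsilon$. ∎

### 3.4 Examples

In all examples, $\alpha(s)=s$.

**Example 1.** Take $\dot x_1=x_2$, $\dot x_2=u$, with the barrier $h=1-(3x_1^2+2x_1x_2+x_2^2)$ that [1] uses for a Segway. Here $b=-2(x_1+x_2)$, and $a+h=1+2x_1^2$ on $M$. On $Z$ we have $a=2$, $\ell=2\sqrt2$ and $A=-2$. There is one input, so $r=\infty$.

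For $\rho(s)=\gamma(s+s^2)$, the noise margin is asymptotic to $2\sqrt2/\gamma$. For small $\delta$, the violation of $k_\rho$ is at most $C_1\delta^2$ at every gain $\gamma\geq\varepsilon_0$. The second barrier is $H=1-2x_1^2$, so $\Omega_\delta$ is a slightly inflated ellipse with two caps cut off.

**Example 2.** Take the damped nonholonomic integrator
$$\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+u_2,\qquad\dot x_3=-x_3+x_1u_2-x_2u_1,$$
with $h=1-\|x\|^2$. Then $a=2\|x\|^2$ and $b=-2(x_1-x_2x_3,\ x_2+x_1x_3)^\top$. On $Z=\{(0,0,\pm1)\}$ we have $a=2$, $\ell=2\sqrt2$ and $v^\top Av=-2\|v\|^2$.

The first threshold is thus the same as in Example 1, for every $\rho$. However, $[g_1,g_2]=(0,0,2)^\top$, so $r=2$. At large gain $\gamma$, an error of size $C/\gamma$ can drive every R-CBF controller to $h\le-\xi_0$. The input $u=0$ would have been safe under any estimation error.

## 4 Comparison to Existing R-CBF Guarantees

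The analysis in [1, Theorem 2], which also underlies [8], certifies the inflation $-\alpha^{-1}(-\zeta(\sigma_\beta(\delta)))$, provided this is at most $\beta$. Here $\sigma_\beta$ bounds the modulus of continuity of $k$ on $S_\beta$.

Under Assumption 2, fix a small $\delta$ and let $\rho(s)=\gamma(s+s^2)$. The first inequality in (14), applied at a point of $Z$ to $w$ and $-w$, gives $\sigma_\beta(\delta)\ge2\gamma-C/\delta$. Since $\zeta(d)=(d-\gamma)_+^2/(4\gamma)$, the certified inflation diverges as $\gamma\to\infty$. The certificate thus fails in the same way for Examples 1 and 2. Theorem 2 shows that the true violation is of order $\delta^2$ in the first and bounded away from zero in the second.

The introduction of [1] also lists boundedness of solutions at every uncertainty level as an advantage of R-CBFs. Its formal results on estimation errors either restrict $\delta$ or require a globally Lipschitz controller. The next example shows that the unrestricted statement is false. It also shows that every finite type occurs.

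**Example 3.** For an integer $r\ge2$, let
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_3(x_1^{r-1}u_2-1),$$
and $h=2-(1+x_3^2)Q$, where $Q=1+x_1^2+x_2^2$. All superlevel sets of $h$ are compact. With $\theta=x_3^2/(1+x_3^2)$,
$$a=2x_3^2Q,\qquad b=-2(1+x_3^2)\,\big(x_1,\ x_2+\theta Qx_1^{r-1}\big)^\top.$$
So $M$ is the $x_3$-axis, on which $a+h=1+x_3^2>0$. On $Z=\{(0,0,\pm1)\}$ we have $v^\top Av\le-3\|v\|^2$.

Brackets of length $2\le j\le r$ are constant multiples of $x_1^{r-j}x_3\,\partial_{x_3}$, and $\operatorname{ad}_{g_1}^{r-1}g_2=(r-1)!\,x_3\,\partial_{x_3}$. The type is therefore $r$.

**Proposition 1.** For Example 3 there are $C,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $\varepsilon(\rho)\delta^{r-1}\ge C$, then every $k\in\mathcal C_\rho$ has an unbounded $\delta$-solution starting in $S$.

**Proof.** The maps $(x_1,x_2)\mapsto(x_1,x_2+\theta Qx_1^{r-1})$ fix the origin and are invertible near it, uniformly in $\theta\in[0,1]$. So there is $c_0>0$ such that, for every $p\in M$ and unit $w$, some $y\in B_{\delta/2}(p)$ has
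$$y_3=p_3,\qquad b(y)=(1+p_3^2)c_0\delta w.$$
At this point $a+h\le2(1+p_3^2)$. For large $C$, (2) gives
$$w^\top k(y)\ge\varepsilon(\rho)-\frac2{c_0\delta}>R:=\frac{\varepsilon(\rho)}2.$$
Every point of the axis is thus an $R$-point.

Let $s=\delta/8$. From a point of the axis with $x_3>0$, drive $(x_1,x_2)$ counterclockwise around the square $[0,s]^2$ at speed $R$. The trajectory stays within $\delta/4$ of the axis. For large $C$, the value of $\log x_3$ increases by $s^r-4s/R\ge s^r/2$.

By Lemma 3, some $\delta$-solution increases $\log x_3$ by at least $s^r/4$ in the same time. It ends exactly on the axis, because $\int u\,dt=0$. Repeating this from $(0,0,1)$ makes $x_3$ grow exponentially. ∎

## 5 Conclusion

When $L_gh$ has nondegenerate zeros on the boundary of a compact safe set, high-gain robustness to actuation errors reduces the tolerance to estimation errors, with a constant we determined exactly. Under concavity along analytic input fields, the cost of exceeding that tolerance depends on their Lie brackets. With involutive inputs, the quadratic program loses only $O(\delta^2)$ at any gain. With a transversal bracket of length $r$, gains well above $\delta^{1-r}$ allow a violation of fixed size.

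We located the second threshold only up to a constant factor. Its sharp constant remains open, as does the size of the violation when $A$ is not negative definite or the error has limited bandwidth.
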